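# Continual Density Ratio Estimation Can Be Exponentially Unstable under Periodic Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual density ratio estimation (CDRE; Chen et al., 2021) tracks the ratio $p/q_t$ of an original and a drifting distribution from the previous estimate and the two latest batches of $n$ samples. Its analysis covers one step, under an assumption that keeps inherited errors unchanged. We determine how far consistency extends for a fixed smooth, regular parametric model that contains every true ratio, on a periodic stream. Inherited errors can grow exponentially, however small the steps. The KLIEP instantiation of CDRE always remains consistent over a total drift of $(1-\eta)\ln n$ nats, measured in max-divergence. The constant 1 is optimal, even when every $q_t$ is arbitrarily close to $p$. For analytic models with at least two parameters we prove a dichotomy: either the log ratio or the reciprocal ratio follows a linear model, or, for generic $p$, arbitrarily small cycles make the recursion fail after $\Theta(\ln n)$ repetitions. The second alternative holds for regular one-hidden-layer tanh networks. Finally, reweighting the previous batch gives an asymptotic variance that is bounded uniformly in time whenever the ratios are bounded.

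## 1 Introduction

A system deployed on a data stream often has to compare its current inputs with data it can no longer access. Chen et al. (2021) proposed CDRE for this purpose. It writes $p/q_t=(q_{t-1}/q_t)(p/q_{t-1})$ and refits a single ratio model at each step. Their instantiation by KLIEP (Sugiyama et al., 2008) is called CKLIEP. They prove that one step is asymptotically normal, and they argue that earlier errors are carried forward unchanged and that smaller steps give better estimates.

Their argument assumes that the model contains the product of the true step ratio and the previous *estimate*. Log-linear models have this closure property, but nonlinear models generally do not. We assume only that the model contains every true ratio $p/q_t$, and ask how long the recursion stays accurate.

Related analyses treat estimators that keep their samples. Telescoping estimators (Rhodes et al., 2020) fit all steps together, and Yu et al. (2025) bound the error of a continuous-time version. Srivastava et al. (2023) show experimentally that the fitted factors can be inaccurate away from their training data. The online estimator of Zhang et al. (2023) has a dynamic regret bound, but it retains the original sample. None of these follows an error through repeated refitting of one model. The closest phenomenon we know is in offline reinforcement learning, where repeated projection amplifies errors when a closure condition fails (Wang et al., 2021; Li and Jiang, 2026).

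Our contributions, all for regular and well-specified finite-dimensional models, are the following.

*i)* We show that, in the limit of small steps, CDRE moves its errors by parallel transport in Amari's exponential connection. On a periodic stream we find the failure time to first order (Theorem 1).

*ii)* We show that the worst-case drift CKLIEP can follow on a periodic stream is $(1+o(1))\ln n$ nats (Theorem 2).

*iii)* We identify all analytic models with at least two parameters that avoid this instability for every $p$ (Theorem 3).

*iv)* We show that a reweighted update using the same data avoids it (Theorem 4).

Sec. 2 fixes the setting. Sec. 3 states the main results, Sec. 4 applies them, and Sec. 5 discusses their scope. The proofs are in Appx. A.

## 2 Preliminaries

### 2.1 The problem setting

The sample space is the cube $[0,1]^D$ or the circle $\mathbb R/\mathbb Z$. The parameter space $\Theta$ is an open subset of $\mathbb R^d$ or the circle. The ratio model is $r_\beta\propto\exp\psi_\beta$, where $\psi$ is smooth in $\beta$ and all its $\beta$-derivatives are jointly continuous in $(\beta,x)$. Put $u_\beta=-\nabla_\beta\psi_\beta$. The model is *regular* if $1,u_{\beta,1},\dots,u_{\beta,d}$ are linearly independent functions for every $\beta$.

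The original density $p=q_0$ is positive and continuous. A *stream* is a sequence $\theta_1,\theta_2,\dots$ in $\Theta$, with

$$q_\theta\propto p\exp(-\psi_\theta),\qquad q_t=q_{\theta_t},\qquad u_t=u_{\theta_t}.$$

Thus every $p/q_t$ is in the model. The stream is *$m$-periodic* if $\theta_{t+m}=\theta_t$ for all $t\ge1$. Batch $t$ consists of $n$ independent samples from $q_t$, and the batches are independent. We write $\mathbb E_t$ and $\hat{\mathbb E}_t$ for population and batch means. The total drift is

$$\Lambda_t=\sum_{s=2}^t\ln\sup_x\frac{q_s(x)}{q_{s-1}(x)}.$$

### 2.2 The CDRE recursion

Set $\psi_{\hat\beta_0}\equiv0$. Step $t$ maximizes over $(b,c)$

$$\hat{\mathbb E}_{t-1}[a(\phi)]-\hat{\mathbb E}_t[\bar a(\phi)]+\lambda_n\Pi_t(b)^2,\qquad \phi=\psi_b-\psi_{\hat\beta_{t-1}}+c, \tag{1}$$

and takes $\hat\beta_t=b$. Here $a$ is smooth, $a'>0$, and $\bar a'(z)=\exp(z)a'(z)$. These are the Bregman objectives of Sugiyama et al. (2012). They include least squares, $a(z)=\exp z$, and logistic regression, $a(z)=-\ln(1+\exp(-z))$. The choice $a(z)=z$ gives CKLIEP once $c$ is maximized out. The penalty of Chen et al. uses

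$$\Pi_t(b)=\frac{\hat{\mathbb E}_t[\exp\psi_b]}{\hat{\mathbb E}_t[\exp(\psi_b-\psi_{\hat\beta_{t-1}})]\;\hat{\mathbb E}_{t-1}[\exp\psi_{\hat\beta_{t-1}}]}-1 .$$

## 3 Error Propagation in CDRE

***Assumptions.*** The model is regular, and the model, $p$ and the stream are fixed as $n\to\infty$. We take $\lambda_n=O(n^{-1/2})$, of either sign. This covers the scaling in the theory of Chen et al., and also $\lambda_n=0$.

***Notations.*** The error is $e_t=\hat\beta_t-\theta_t$, with $e_0=0$. The failure time is $\tau_n(\varepsilon)=\min\{t:|e_t|>\varepsilon\}$. Convergence in distribution and in probability are written $\leadsto$ and $\xrightarrow{P}$.

### 3.1 The basic form of the error

Let $\pi_t$ be $a'(\ln(q_{t-1}/q_t))$, rescaled so that $\tilde q_t=\pi_tq_{t-1}$ is a density. For CKLIEP, $\tilde q_t=q_{t-1}$. With $\tilde G_t=\mathrm{Cov}_{\tilde q_t}(u_t)$, define

$$A_t=\tilde G_t^{-1}\mathrm{Cov}_{\tilde q_t}(u_t,u_{t-1}),\qquad z_t=\pi_t\tilde G_t^{-1}(u_t-\mathbb E_{\tilde q_t}u_t),$$

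$$\zeta_t=\hat{\mathbb E}_t[z_t\,q_{t-1}/q_t]-\hat{\mathbb E}_{t-1}[z_t].$$

For $t=1$ we set $A_1=0$.

**Lemma 1.** *There are constants $C,\varepsilon_1>0$, depending on the transition $q_{t-1}\to q_t$, and a function $Z_t\ge0$ of batches $t-1$ and $t$, with $\mathbb EZ_t^2\le C/n$ and $|\zeta_t|\le CZ_t$, for which the following holds. If $|e_{t-1}|+Z_t+|\lambda_n|\le\varepsilon_1$, then (1) has exactly one stationary point in a fixed neighbourhood of the truth. It is a local maximum, and*

$$|e_t-A_te_{t-1}-\zeta_t|\le C\,(|e_{t-1}|+Z_t+|\lambda_n|)\,(|e_{t-1}|+Z_t).$$

Like Chen et al., we study the consistent root: $\hat\beta_t$ is this stationary point when the hypothesis holds, and is arbitrary otherwise. If $\Theta$ is compact and $\beta\mapsto q_\beta$ is injective, the global maximizer of CKLIEP is such an estimator.

It follows that, for each fixed $t$,

$$\sqrt n\,e_t\leadsto Y_t,\qquad Y_t=A_tY_{t-1}+W_t, \tag{2}$$

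where $(W_t)$ is the joint Gaussian limit of $(\sqrt n\,\zeta_t)$. The one-step theory concerns $W_t$. Our subject is the product of the matrices $A_t$.

Define

$$G=\mathrm{Cov}_{q_\theta}(u_\theta),\qquad \Gamma_i=G^{-1}\mathrm{Cov}_{q_\theta}(u_\theta,\partial_iu_\theta).$$

These are the Fisher metric and the exponential connection of $\{q_\theta\}$ (Amari and Nagaoka, 2000). The *holonomy* of a piecewise smooth loop $\gamma:[0,1]\to\Theta$ is the linear map $e(0)\mapsto e(1)$ defined by $\dot e=-\sum_i\dot\gamma_i\Gamma_ie$.

For an $m$-periodic stream, let $H=A_{m+1}\cdots A_2$ and let $\rho$ be its spectral radius.

**Lemma 2.** *(a) For CKLIEP on an $m$-periodic stream, $\rho\le\exp(\Lambda_{m+1}/2)$.*

*(b) For every objective (1), if $\theta_t=\gamma((t-1)/m)$ runs periodically around a loop $\gamma$, then $H$ converges to the holonomy of $\gamma$ as $m\to\infty$.*

**Theorem 1.** *For every objective (1) and every $m$-periodic stream there is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$,*

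$$\frac{\tau_n(\varepsilon)}{m\ln n}\xrightarrow{P}\begin{cases}1/(2\ln\rho),&\rho>1,\\ \infty,&\rho\le1.\end{cases}$$

The logarithmic time scale is familiar from exit problems near hyperbolic fixed points (Kifer, 1981). We give a direct proof for the present recursion.

When $\rho>1$ and $n$ is large, accuracy over $L$ cycles requires $n\ge\rho^{(2-o(1))L}$. By Lemma 2(b), refining the steps does not remove the growth, and neither does changing the objective within (1).

### 3.2 The longest drift CKLIEP can follow

**Theorem 2.** *Let $\eta\in(0,1)$.*

*(a) On every periodic stream with $\Lambda_{m+1}>0$, CKLIEP satisfies*

$$\max\{|e_t|:\Lambda_t\le(1-\eta)\ln n\}\xrightarrow{P}0 .$$

*(b) There is a regular, identifiable one-parameter model on the circle, with $p$ uniform and $|\ln(p/q_\theta)|\le\eta$ for all $\theta$, such that the following holds for all large $m$. Run CKLIEP with global maximization on $\theta_t=(t-1)/m$. For all small $\varepsilon$,*

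$$\Pr\big(\Lambda_{\tau_n(\varepsilon)}\le(1+\eta)\ln n\big)\to1 .$$

*Moreover, with probability at least $1/2-o(1)$, there is a time $t$ with $\Lambda_t\le(1+\eta)\ln n$ at which $\hat\beta_t$ is within $\eta$ of the antipode $\theta_t+1/2$.*

The example is a small sawtooth wave travelling around the circle. Only its phase is unknown, and CKLIEP can lose that phase completely.

Direct methods also meet a barrier at $\ln n$ nats (Chatterjee and Diaconis, 2018; McAllester and Stratos, 2020). Their barrier concerns the divergence between the two endpoints. In Theorem 2(b) that divergence stays below $\eta$, and it is the *length of the path* that CKLIEP pays for exponentially.

### 3.3 Which models are stable?

**Theorem 3.** *Let the sample space be $[0,1]^D$, let $d\ge2$, and let each $u_\beta$ be real analytic in $x$. For every open ball $U\subseteq\Theta$, with centre $\beta_0$, one of the following holds.*

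*(A) The functions $\psi_\beta-\psi_{\beta_0}$, $\beta\in U$, together with the constants, span a space of dimension $d+1$.*

*(B) The functions $\exp(-\psi_\beta)$, $\beta\in U$, span a space of dimension $d+1$.*

*(C) For every $p$ in an open dense set of positive continuous densities (in the uniform norm), some loop in $U$ has holonomy with spectral radius greater than 1.*

*In cases (A) and (B), every loop in $U$ has identity holonomy, for every $p$.*

Cases (A) and (B) say that $\{q_\theta\}$ is an exponential family or a mixture family. Their flatness is classical, and the content of the theorem is the converse. Any other model is unstable on arbitrarily small cycles: in case (C), Lemma 2(b) and Theorem 1 give failure after $\Theta(\ln n)$ cycles for all large $m$.

The proof begins with the Gauss equation and the trace of the curvature. That trace is a standard obstruction to volume-preserving transport; see Coatanhay and Drémeau (2026) for a recent use. The new step is a rigidity argument that exploits the freedom to vary $p$.

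## 4 Applications

### 4.1 Neural and linear ratio models

**Corollary 1.** *Consider either of the following models on $[0,1]^D$.*

1. *A network $\psi_\beta(x)=\sum_{j=1}^k\alpha_j\tanh(w_j^\top x+s_j)$, with all weights and biases as parameters.*
2. *A positive linear model $r_\beta\propto f_0+\sum_{i=1}^d\beta_if_i$, with $d\ge2$ and analytic, linearly independent $f_0,\dots,f_d$.*

*Let $U$ be any ball on which the model is regular. For an open dense set of $p$, there is a loop in $U$ such that, for every objective (1) and all large $m$, its $m$-step discretization has $\rho>1$. The recursion therefore leaves a fixed neighbourhood of the truth after $\Theta(\ln n)$ cycles, with probability tending to 1.*

Regular networks are those without redundant hidden units (Fukumizu, 1996). The second model, with Gaussian kernels as the $f_i$, is the one used in the original KLIEP.

### 4.2 Reweighting the previous batch

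CKLIEP projects the inherited error in $L^2(q_{t-1})$, and this inner product changes at every step. Self-normalized importance weights let us work in the fixed space $L^2(p)$ instead. Replace (1) by

$$\max_b\ \frac{\hat{\mathbb E}_{t-1}[\exp(\psi_{\hat\beta_{t-1}})\,\psi_b]}{\hat{\mathbb E}_{t-1}[\exp\psi_{\hat\beta_{t-1}}]}-\ln\hat{\mathbb E}_t[\exp\psi_b], \tag{3}$$

again taking the consistent root. This update needs only the data and the state that CKLIEP uses.

**Theorem 4.** *Suppose $p/q_t\le M$ for all $t$, and use (3).*

*(a) On any stream and for every $t$, $\sqrt n\,e_t$ has a centred Gaussian limit $Y_t$, and*

$$\mathbb E\big[Y_t^\top\mathrm{Cov}_p(u_t)\,Y_t\big]\le2Md .$$

*(b) On a periodic stream, if $T=o(n^{1/4})$, then $\max_{t\le T}|e_t|=O_P(T/\sqrt n)$.*

For KLIEP with the original batch stored, the quantity in (a) lies between $(1+\inf p/q_t)d$ and $(1+M)d$. On the example of Theorem 2(b), the asymptotic variance of (3) is therefore within a factor $\exp(2\eta)$ of that benchmark at every $t$.

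## 5 Conclusion and discussion

The one-step theory of CKLIEP extends, as a consistency statement on periodic streams, to a total drift of $(1-\eta)\ln n$. Without further assumptions on the model it cannot extend to $(1+\eta)\ln n$. The obstruction is present even with a correct model, bounded ratios and arbitrarily small steps. Among analytic models with $d\ge2$, only the exponential and mixture forms escape it for every $p$.

These lower bounds concern the recursion (1). Theorem 4 shows that they do not apply to every estimator with the same data access, although its bound relies on overlap between $p$ and $q_t$. The threshold $\varepsilon_0$ and the rate $\rho$ depend on the instance. We do not cover singular networks, early stopping, or a penalty weight that stays constant as $n$ grows, so the results make no prediction about the particular experiments of Chen et al.

## References

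- Amari, S. and Nagaoka, H. (2000). *Methods of Information Geometry*. AMS.
- Ambrose, W. and Singer, I. M. (1953). A theorem on holonomy. *Trans. AMS*, 75.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*, 28.
- Chen, Y., Liu, S., Diethe, T., and Flach, P. (2021). Continual density ratio estimation in an online setting. arXiv:2103.05276.
- Coatanhay, A. and Drémeau, A. (2026). Information geometry of emergent symmetry quotients and their weak unfoldings. arXiv:2609.29260.
- Fukumizu, K. (1996). A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks*, 9.
- Kifer, Y. (1981). The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel J. Math.*, 40.
- Kobayashi, S. and Nomizu, K. (1963). *Foundations of Differential Geometry*, Vol. I. Interscience.
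- Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
- McAllester, D. and Stratos, K. (2020). Formal limitations on the measurement of mutual information. *AISTATS*.
- Rhodes, B., Xu, K., and Gutmann, M. U. (2020). Telescoping density-ratio estimation. *NeurIPS*.
- Srivastava, A., Han, S., Xu, K., Rhodes, B., and Gutmann, M. U. (2023). Estimating the density ratio between distributions with high discrepancy using multinomial logistic regression. arXiv:2305.00869.
- Sugiyama, M., Suzuki, T., and Kanamori, T. (2012). Density-ratio matching under the Bregman divergence. *Ann. Inst. Statist. Math.*, 64.
- Sugiyama, M., Suzuki, T., Nakajima, S., Kashima, H., von Bünau, P., and Kawanabe, M. (2008). Direct importance estimation for covariate shift adaptation. *Ann. Inst. Statist. Math.*, 60.
- Wang, R., Foster, D. P., and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.
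- Yu, H., Klami, A., Hyvärinen, A., Korba, A., and Chehab, O. (2025). Density ratio estimation with conditional probability paths. *ICML*.
- Zhang, Y.-J., Zhang, Z.-Y., Zhao, P., and Sugiyama, M. (2023). Adapting to continuous covariate shift via online density ratio estimation. *NeurIPS*.

## A Proofs

Constants $C$ may change from line to line and never depend on $n$. A periodic stream has finitely many distinct transitions, so its constants do not depend on $t$ either.

### A.1 Proof of Lemma 1

The objective is built from batch means of finitely many functions that depend smoothly on $(b,c,\hat\beta_{t-1})$. Let $Z_t$ be the largest deviation from the population mean among these functions and their parameter derivatives of order at most three, with parameters in a compact neighbourhood of the truth. If $\Theta$ is compact, let $b$ and $\hat\beta_{t-1}$ range over all of it. The Sobolev inequality bounds $Z_t^2$ by finitely many integrals, over the parameters, of squared deviations of derivatives. Each integral has expectation $O(1/n)$, so $\mathbb EZ_t^2\le C/n$.

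Let $\phi^*=\ln(q_{t-1}/q_t)=\psi_{\theta_t}-\psi_{\theta_{t-1}}+c^*$. Put $\vartheta=(b-\theta_t,c-c^*)$ and $v_b=(-u_b,1)$. With population means and no penalty, the gradient of (1) is

$$\int a'(\phi)\,v_b\,\big(q_{t-1}-\exp(\phi)q_t\big)\,dx .$$

The last factor vanishes at the truth, so only that factor contributes to the first derivative. The gradient therefore equals

$$-\mathbb E_{t-1}\big[a'(\phi^*)\,v_{\theta_t}\,(v_{\theta_t}^\top\vartheta+u_{t-1}^\top e_{t-1})\big]+O(|\vartheta|^2+|e_{t-1}|^2). \tag{4}$$

The matrix $J=\mathbb E_{t-1}[a'(\phi^*)v_{\theta_t}v_{\theta_t}^\top]$ is positive definite by regularity.

Passing to batch means adds a term of $C^1$ norm $O(Z_t)$. Substituting $q_t\propto p\exp(-\psi_{\theta_t})$ shows that the population version of $\Pi_t$ vanishes at the truth. The gradient of the penalty thus has $C^1$ norm $O(|\lambda_n|)$ and size $O(|\lambda_n|(|\vartheta|+|e_{t-1}|+Z_t))$.

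Hence, for small $\varepsilon_1$, the map $\vartheta\mapsto\vartheta+J^{-1}(\text{gradient})$ is a contraction of a small fixed ball. Its fixed point satisfies $|\vartheta|\le C(|e_{t-1}|+Z_t)$, and the Hessian there is negative definite. To eliminate $c$, take the combination of equations in which $v_{\theta_t}$ becomes $u_t-\mathbb E_{\tilde q_t}u_t$. This gives $e_t=A_te_{t-1}+\zeta_t$, up to the stated remainder. ∎

For the remark on global maximizers, note that at $e_{t-1}=0$ the population CKLIEP objective is a constant minus the KL divergence from $q_{t-1}$ to the density proportional to $\exp(\phi)q_t$. Under identifiability its only maximizer is $\theta_t$. By compactness, the empirical maximizer lies in the above neighbourhood when $\varepsilon_1$ is small.

### A.2 Proof of Lemma 2

(a) Put $\|e\|_t^2=\mathrm{Var}_{q_t}(e^\top u_t)$. Modulo constants, $(A_te)^\top u_t$ is an orthogonal projection of $e^\top u_{t-1}$ in $L^2(q_{t-1})$. Also $\mathrm{Var}_{q_t}F\le\sup(q_t/q_{t-1})\,\mathrm{Var}_{q_{t-1}}F$ for every $F$. Therefore

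$$\|A_te\|_t^2\le\sup(q_t/q_{t-1})\,\|e\|_{t-1}^2 .$$

Multiply over one period and use $\|\cdot\|_{m+1}=\|\cdot\|_1$.

(b) Let $\Delta=\theta_t-\theta_{t-1}$. Then $\tilde q_t=q_{t-1}(1+O(|\Delta|))$ and $u_{t-1}=u_t-\sum_i\Delta_i\partial_iu+O(|\Delta|^2)$. Thus

$$A_t=I-\sum_i\Delta_i\Gamma_i(\theta_{t-1})+O(|\Delta|^2),$$

so $H$ is a convergent Euler scheme for the transport equation. ∎

### A.3 Proof of Theorem 1

Put $y_j=e_{1+jm}$ and $\bar Z_j=\sum_{s=1}^{m+1}Z_{s+jm}$. Apply Lemma 1 $m$ times. When $|y_j|+\bar Z_j+|\lambda_n|$ is small, all errors in period $j$ are at most $C(|y_j|+\bar Z_j)$, and

$$|y_{j+1}-Hy_j|\le C\big((|y_j|+|\lambda_n|)\,|y_j|+\bar Z_j\big). \tag{5}$$

For any $\sigma>1$, Markov's inequality and a union bound show that

$$\bar Z_j\le K\sigma^j/\sqrt n\quad\text{for all }j\ge0 \tag{6}$$

with probability at least $1-C_\sigma/K^2$.

*No early failure.* Fix $\bar\rho>\max(\rho,1)$, $\sigma\in(1,\bar\rho)$ and $\eta>0$. Choose a norm in which $\|H\|<\bar\rho$. On the event (6), induction with (5) gives

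$$\|y_j\|\le K'\bar\rho^{\,j}/\sqrt n\qquad\text{for } j\le(1-\eta)\frac{\ln n}{2\ln\bar\rho},$$

for a constant $K'$ and all large $n$. The induction is valid because this bound is $o(1)$ throughout the range. This proves the lower bound on $\tau_n$, and also the case $\rho\le1$.

*Entering an expanding cone.* Now let $\rho>1$. Write $\mathbb R^d=V_+\oplus V_-$, where $V_+$ is the generalized eigenspace for the eigenvalues of modulus $\rho$ and $V_-$ is that for the others. Choose $1<\sigma<\rho_1<\rho$, with $\rho_1$ above all the other moduli. There are $\gamma_0>0$ and norms such that

$$\|Hy\|\ge(\rho_1+\gamma_0)\|y\|\ \text{ on }V_+,\qquad \|Hy\|\le(\rho_1-\gamma_0)\|y\|\ \text{ on }V_- .$$

Set $\|y\|=\max(\|y^+\|,\|y^-\|)$.

Batch 0 enters only $\zeta_1$, and $\mathrm{Cov}_p(z_1)$ is nonsingular. By (2), $Y_{1+jm}$ is therefore the sum of $H^jW$ and an independent vector, where $W$ is a nondegenerate Gaussian. As $j\to\infty$,

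$$\Pr\big(\|Y_{1+jm}^+\|\le2\rho_1^j\big)\le\sup_y\Pr\Big(\|W^+-y\|\le2\big(\tfrac{\rho_1}{\rho_1+\gamma_0}\big)^j\Big)\to0 .$$

The $W_t$ have bounded second moments, so $\mathbb E\|Y^-_{1+jm}\|=o(\rho_1^j)$. Fix $K$ large, and then $j_0$ large. With probability as close to 1 as we wish, for all large $n$, (6) holds and so does

$$\|y_j\|=\|y_j^+\|\ge\rho_1^j/\sqrt n \tag{7}$$

at $j=j_0$.

*Growth.* Suppose (7) holds at some $j\ge j_0$ with $|y_j|\le\varepsilon_0$. The remainder in (5) is then at most $\eta_j\|y_j\|$, where

$$\eta_j=C\big(|y_j|+|\lambda_n|+K(\sigma/\rho_1)^j\big).$$

We have $\eta_j\le\gamma_0$ if $\varepsilon_0$ is small and $j_0,n$ are large; the choice of $\varepsilon_0$ does not depend on $K$. Hence

$$\|y_{j+1}^+\|\ge\rho_1\|y_j\|\ge\|y_{j+1}^-\|,$$

and (7) persists. The first $j^*\ge j_0$ with $|y_{j^*}|>\varepsilon_0$ is thus $O(\ln n)$. Geometric growth and $\lambda_n\ln n\to0$ give $\sum_{j_0\le j<j^*}\eta_j=O(1)$.

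Finally fix $\rho_2\in(\rho_1,\rho)$, and choose a second norm on $V_+$ that $H$ expands by a factor greater than $\rho_2$. In this norm $y_j^+$ grows by at least $\rho_2$, except in periods where $\eta_j$ exceeds a positive constant. There are $O(1)$ such periods, and each loses at most a constant factor, by equivalence of norms. Therefore

$$j^*\le\frac{\ln n}{2\ln\rho_2}+O(1).$$

Since $\tau_n(\varepsilon)\le1+mj^*$, letting $\rho_2\uparrow\rho$ completes the proof. ∎

### A.4 Proof of Theorem 2

(a) We have $\Lambda_t=(t/m)\Lambda_{m+1}+O(1)$, and $2\ln\rho\le\Lambda_{m+1}$ by Lemma 2(a). Apply Theorem 1 for each small $\varepsilon$.

(b) *The model.* Consider the function equal to 1 on an arc of length $\ell$ and to $-\ell/(1-\ell)$ elsewhere. It has mean zero, and the ratio of its third to its second moment is $(1-2\ell)/(1-\ell)$. Taking $\ell$ small and smoothing gives a smooth $g$ of minimal period 1 with

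$$\int g=0,\qquad \max g\le1,\qquad \frac{\int g^3}{\int g^2}>\frac1{1+\eta}.$$

Let $\Upsilon$ be a primitive of $g$. For a small $\alpha\in(0,\eta]$, put $\psi_\beta(x)=\alpha\Upsilon(x-\beta)$. Then

$$q_\theta(x)=f(x-\theta),\qquad f\propto\exp(-\alpha\Upsilon),\qquad u_\theta(x)=\alpha g(x-\theta).$$

The model is regular and identifiable, and $|\ln(p/q_\theta)|\le\alpha$. Since $\partial_\theta\ln q_\theta=u_\theta\le\alpha$, we have $\Lambda_{m+1}\le\alpha$.

From $f'=-\alpha gf$ we get $\mathbb E_fg=0$. Integration by parts gives $\mathbb E_f[gg']=\frac\alpha2\mathbb E_fg^3$. Hence

$$-\Gamma=\frac{\mathbb E_f[gg']}{\mathbb E_fg^2}=\frac\alpha2\,\frac{\mathbb E_fg^3}{\mathbb E_fg^2}>\frac{\alpha}{2(1+\eta)}$$

for small $\alpha$, because $f\to1$ uniformly. The holonomy of one revolution is $\exp(-\Gamma)$. By Lemma 2(b), for large $m$ we have $H=\rho>1$ and $2\ln\rho>\alpha/(1+\eta)$. Theorem 1 now gives the first claim.

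*Loss of phase.* Let $\delta=1/m$. From the state $\beta=\theta+e$, the population update maximizes

$$b\mapsto\mathbb E_{q_\theta}[\psi_b-\psi_\beta]-\ln\mathbb E_{q_{\theta+\delta}}\exp(\psi_b-\psi_\beta).$$

At $\delta=0$, Jensen's inequality shows that $b=\beta$ is the unique maximizer, and it is nondegenerate. By compactness and the implicit function theorem, for small $\delta$ the maximizer is unique and smooth in $(e,\delta)$. Expanding the stationarity equation gives

$$(b-\beta)\,\mathrm{Var}_{q_\theta}(u_\beta)=\delta\,\mathrm{Cov}_{q_\theta}(u_\beta,u_\theta)+O(\delta^2).$$

Write $g_e=g(\cdot-e)$. The new error is

$$\Phi(e)=e+\delta v(e)+O(\delta^2|e|),\qquad v(e)=\frac{\mathrm{Cov}_f(g_e,g)}{\mathrm{Var}_f(g_e)}-1 .$$

The remainder carries the factor $|e|$ because it is smooth and $\Phi(0)=0$ exactly.

At $\alpha=0$ we have $v(e)=-\int(g_e-g)^2/(2\int g^2)$. This is negative on $[-3/4,0)$, and $v''(0)<0$. For small $\alpha>0$, the function $v$ remains concave on a fixed neighbourhood of 0 and negative on the rest of $[-3/4,0)$. Also $v(0)=0$ and $v'(0)=-\Gamma>0$. So $v(e)\le-c_0|e|$ on $[-3/4,0]$ for some $c_0>0$. For large $m$, on that interval,

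$$e-C\delta\le\Phi(e)\le e-c_0\delta|e|/2 . \tag{8}$$

In the growth phase of A.3, $y_j$ keeps its sign, because $H>1$. The limit $Y_{1+j_0m}$ is negative with probability $1/2$. Choosing $\varepsilon_0$ small, we get $y_{j^*}\in[-1/4,-\varepsilon_0]$ with probability arbitrarily close to $1/2$.

By a union bound, $\max_{t\le C\ln n}Z_t\xrightarrow{P}0$. The empirical maximizers therefore satisfy $e_t=\Phi(e_{t-1})+o_P(1)$ uniformly over these times. By (8), the error crosses $-1/2$ within a bounded number of further steps, each smaller than $\eta$ when $m$ is large. The bound on $j^*$ places this time before $\Lambda_t$ reaches $(1+\eta)\ln n$. ∎

### A.5 Proof of Theorem 3

**Cases (A) and (B).** A vector $e(s)$ is parallel along a path exactly when $\frac d{ds}(e^\top u)$ is uncorrelated with $u$ under the current $q_\theta$.

In case (A), $\mathrm{span}(1,u_\theta)$ does not depend on $\theta$. Parallel transport therefore keeps the function $e^\top u$ fixed modulo constants.

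In case (B), the space $V=\exp(-\psi_\theta)\,\mathrm{span}(1,u_\theta)$ does not depend on $\theta$. The functions $pF$ with $F\in V$ and $\int pF=0$ are exactly those of the form $q_\theta\,k^\top(u-\mathbb E_{q_\theta}u)$, $k\in\mathbb R^d$. The numbers $\int pF\,e^\top u$ are thus conserved, and at any given $\theta$ they determine $e$.

In both cases the holonomy is trivial.

**Curvature.** We use the following theorem (Ambrose and Singer, 1953; Kobayashi and Nomizu, 1963, Ch. II). The holonomies of loops in $U$ based at $\theta$ form a connected Lie subgroup of $GL(d)$. Its Lie algebra $\mathfrak h$ is spanned by the matrices $P^{-1}R_{ij}(\theta')P$, where $P$ is transport along a path from $\theta$ to $\theta'$ and

$$R_{ij}=\partial_i\Gamma_j-\partial_j\Gamma_i+[\Gamma_i,\Gamma_j].$$

It suffices to find $X\in\mathfrak h$ with an eigenvalue off the imaginary axis, since $\exp X$ or $\exp(-X)$ then has spectral radius above 1.

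Let $h=-\nabla^2\psi_\theta$. Let $N$ and $K$ be the entrywise residuals of $h$ and $uu^\top$ after regression on $(1,u)$ under $q_\theta$. Write $N_i,K_i$ for their columns. Differentiating $\mathrm{Cov}(u,\partial_ju-\Gamma_j^\top u)=0$ in $\theta_i$ gives

$$G(\partial_i\Gamma_j+\Gamma_i\Gamma_j)=\mathbb E[(N_i+K_i)N_j^\top]+\mathrm{Cov}(u,\partial_i\partial_ju).$$

Antisymmetrizing yields the Gauss equation and its trace:

$$GR_{ij}=\mathbb E\big[(N_i+K_i)N_j^\top-(N_j+K_j)N_i^\top\big], \tag{9}$$

$$(\mathrm{tr}\,R_{ij})_{i,j}=\mathbb E\big[KG^{-1}N-NG^{-1}K\big]. \tag{10}$$

For fixed $\theta$, these formulas make sense with $q_\theta$ replaced by any probability measure $\nu$ for which $G$ is invertible. After multiplication by a power of $\det G$, they are polynomials in finitely many moments of $\nu$.

If such a polynomial is nonzero at some $\nu$, it is nonzero at $q_\theta$ for an open dense set of $p$. Indeed, approximate $\nu$ weakly by a positive continuous density. On the segment from any other such density to this one, the polynomial has finitely many zeros. Finally, $p\mapsto q_\theta$ is a homeomorphism of the set of positive continuous densities.

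Consequently (C) holds if (10) is nonzero for some $\theta\in U$ and some $\nu$. The next lemma describes the alternative.

**Lemma 3.** *If (10) vanishes at $\theta$ for all $\nu$, there is a unique $\kappa\in\mathbb R$ such that every entry of $h-\kappa uu^\top$ is an affine function of $u$.*

*Proof.* Say that sample points are *in general position* if any $d+1$ of their images under $u$ are affinely independent. By regularity and analyticity, the preimage of a hyperplane under $u$ is closed and nowhere dense. So any such configuration can be extended by a generic point.

Take $x_0,\dots,x_{d+1}$ in general position, and write $u^k=u(x_k)$. Let $\mu_0,\dots,\mu_d$ be the barycentric coordinates for $u^0,\dots,u^d$, with gradients $n_0,\dots,n_d$. The affine dependence among the $u^k$ has coefficients $w_{d+1}=1$ and $w_k=-\mu_k(u^{d+1})\ne0$. Put

$$B=\sum_kw_kh(x_k),\qquad Q=\sum_kw_k\,u^k(u^k)^\top .$$

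For $k\le d$,

$$Qn_k=\sum_lw_l\,u^l\mu_k(u^l)=\mu_k(u^{d+1})\,(u^{d+1}-u^k). \tag{11}$$

These vectors span $\mathbb R^d$, so $Q$ is invertible. In particular $uu^\top$ is not affine in $u$, which gives the uniqueness of $\kappa$.

Let $\nu$ put masses $\nu_k>0$ on these points. The residuals form a one-dimensional space, spanned by $(w_k/\nu_k)_k$. For any two functions $F,F'$, the expected product of their residuals is therefore

$$\omega\Big(\sum_kw_kF(x_k)\Big)\Big(\sum_kw_kF'(x_k)\Big),\qquad \omega=\Big(\sum_k w_k^2/\nu_k\Big)^{-1}. \tag{12}$$

So the vanishing of (10) means $QG^{-1}B=BG^{-1}Q$.

Let $\nu_{d+1}\to0$. In the limit, $Gn_k=\nu_k(u^k-\mathbb E_\nu u)$. Since $\sum_kn_k=0$ and $\sum_ku^kn_k^\top=I$, this gives $G^{-1}=\sum_{k\le d}n_kn_k^\top/\nu_k$. Now multiply the identity by one $\nu_k$ and let that $\nu_k\to0$. We obtain

$$(Qn_k)(Bn_k)^\top=(Bn_k)(Qn_k)^\top,$$

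so $Bn_k=\kappa_kQn_k$ for some $\kappa_k$. Summing over $k$ gives $\sum_k\kappa_kn_k=0$. Up to scale, $\sum_kn_k=0$ is the only relation among the $n_k$, so all the $\kappa_k$ are equal. Thus $B=\kappa Q$.

It remains to show that $\kappa$ does not depend on the last point. Let $x_0,\dots,x_d,x,x'$ be in general position. Denote the objects for $x$ by $w,Q,\kappa$ and those for $x'$ by $w',Q',\kappa'$. The dependence $w_0'w-w_0w'$ omits $x_0$, so the previous paragraph applies to it as well. For some $\kappa''$,

$$w_0'\kappa Q-w_0\kappa'Q'=\kappa''(w_0'Q-w_0Q').$$

Since $d\ge2$, the points $u^0,u(x),u(x')$ are not collinear. By (11), $Q$ and $Q'$ are linearly independent. Hence $\kappa=\kappa''=\kappa'$.

Any two admissible last points can be compared with a common generic third one. So $\kappa$ is constant on a dense set of $x$. On that set, $B=\kappa Q$ reads

$$h(x)-\kappa\,u(x)u(x)^\top=\sum_{k\le d}\mu_k(u(x))\,\big(h(x_k)-\kappa\,u^k(u^k)^\top\big).$$

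By continuity this holds everywhere. ∎

We may now assume that $N=\kappa(\theta)K$ for every $\theta\in U$ and every $\nu$. Evaluating this under one fixed positive density, where $K\neq0$, shows that $\kappa$ is continuous.

**If $\kappa$ takes only the values $0$ and $-1$**, it is constant. For $\kappa=0$, put $\mathbf v=(1,u)$. For $\kappa=-1$, put $\mathbf v=\exp(-\psi)(1,u)$. In each case $\partial_i\mathbf v=L_i(\theta)\mathbf v$, with continuous matrices $L_i$ that do not depend on $x$. Solving this linear equation along paths shows that the span of the coordinates of $\mathbf v$ is constant on $U$. This is (A) or (B), respectively.

**Otherwise**, choose $\theta$ with $\kappa(1+\kappa)\ne0$. At every point of $U$, (9) becomes

$$GR_{ij}=\kappa(1+\kappa)\,\mathbb E[K_iK_j^\top-K_jK_i^\top].$$

Hence $R_{ij}$ belongs to $\mathfrak{so}(G)=\{X:GX\text{ is skew-symmetric}\}$.

For a measure on $d+2$ points as above, (12) turns the right side into $\kappa(1+\kappa)\,\omega\,Q(E_{ij}-E_{ji})Q$, where the $E_{ij}$ are matrix units. For $i<j$ these matrices are linearly independent. Also, the tensor $S_{ijk}$ of third central moments of $u$ is nonzero for a two-point measure with distinct values of $u$ and unequal masses. So, for an open dense set of $p$, two properties hold at $\theta$:

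- the $R_{ij}$ with $i<j$ are linearly independent;
- $S\ne0$.

Fix such a $p$. By continuity, the $R_{ij}(\theta')$ span $\mathfrak{so}(G(\theta'))$ for all $\theta'$ near $\theta$. Therefore $\mathfrak h$ contains $\mathfrak{so}(P^\top G(\theta')P)$ for each transport $P$ from $\theta$ to such a $\theta'$. In particular it contains $\mathfrak{so}(G)$, where $G=G(\theta)$.

Suppose that $\mathfrak h=\mathfrak{so}(G)$. A symmetric matrix commuting with all skew-symmetric matrices is scalar when $d\ge2$, so $P^\top G(\theta')P$ is proportional to $G$. The derivative of $P^\top G(\theta')P$ in direction $i$ at $\theta$ is

$$\partial_iG-\Gamma_i^\top G-G\Gamma_i=(S_{ijk})_{j,k}.$$

Thus $S_{ijk}=s_iG_{jk}$ for some vector $s$. Symmetry of $S$ gives $s_iG_{jk}=s_jG_{ik}$. Contracting with $(G^{-1})_{jk}$ gives $d\,s_i=s_i$. So $s=0$ and $S=0$, a contradiction.

Hence $\mathfrak h$ contains an element outside $\mathfrak{so}(G)$. Subtracting its $\mathfrak{so}(G)$ component leaves a nonzero $G$-self-adjoint element of $\mathfrak h$, and this has a nonzero real eigenvalue. This proves (C). ∎

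### A.6 Proof of Corollary 1

For the network, regularity forces $\alpha_1\ne0$ and $w_1\ne0$. The functions $\tanh(w_1^\top x+s)$, for distinct real $s$, are linearly independent: as functions of $w_1^\top x$, they have distinct complex poles. Varying $s_1$ therefore excludes (A). The functions $\exp(-\alpha\tanh(w_1^\top x+s_1))$, for distinct $\alpha$, are also linearly independent. Varying $\alpha_1$ therefore excludes (B).

For the linear model, $h=uu^\top$. Case (A) would make $h$ affine in $u$, and case (B) would make $h+uu^\top$ affine in $u$. Either would make $uu^\top$ affine in $u$, which contradicts the invertibility of $Q$ in (11).

So (C) holds for both models. Apply Lemma 2(b), continuity of the spectral radius, and Theorem 1. ∎

### A.7 Proof of Theorem 4

The stationarity equation of (3) is

$$\frac{\hat{\mathbb E}_t[\exp(\psi_b)\,u_b]}{\hat{\mathbb E}_t[\exp\psi_b]}=\frac{\hat{\mathbb E}_{t-1}[\exp(\psi_{\hat\beta_{t-1}})\,u_b]}{\hat{\mathbb E}_{t-1}[\exp\psi_{\hat\beta_{t-1}}]}.$$

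At the truth both population sides equal $\mathbb E_pu_t$, and the Hessian of the population objective is $-\mathrm{Cov}_p(u_t)$. The contraction argument of A.1 therefore applies.

Work with centred functions in $L^2(p)$. Let $\mathcal T_t$ be the span of the centred coordinates of $u_t$, and let $P_t$ be the orthogonal projection onto it. Put $F_t^{(n)}=-e_t^\top(u_t-\mathbb E_pu_t)$ and $F_0^{(n)}=0$. In the linearization, the terms from differentiating $u_b$ cancel between the two sides. For each fixed $g\in\mathcal T_t$ we get

$$\langle F^{(n)}_t,g\rangle+\hat{\mathbb E}_t\Big[\frac p{q_t}g\Big]=\langle F^{(n)}_{t-1},g\rangle+\hat{\mathbb E}_{t-1}\Big[\frac p{q_{t-1}}g\Big]+O\big((|e_{t-1}|+Z_t)^2\big). \tag{13}$$

(a) Fix the final time and restrict to the finite-dimensional span of the spaces $\mathcal T_s$ up to that time. By the central limit theorem, $\sqrt n\,\hat{\mathbb E}_t[gp/q_t]\leadsto\xi_t(g)$. The $\xi_t$ are independent centred Gaussian linear functionals, and

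$$\mathrm{Var}\,\xi_t(g)=\mathbb E_p[g^2p/q_t]\le M\|g\|^2 .$$

This also holds for $t=0$, since $M\ge1$. By (13) and induction, $\sqrt nF_t^{(n)}$ has a centred Gaussian limit $F_t$.

Define $\mathcal G_t(g)=\langle F_t,g\rangle+\xi_t(g)$. Then $\mathcal G_0=\xi_0$, and (13) gives

$$\mathcal G_t(g)=\mathcal G_{t-1}(P_tg)+\xi_t(g-P_tg).$$

The two terms are independent, because $\mathcal G_{t-1}$ depends only on $\xi_0,\dots,\xi_{t-1}$. By induction,

$$\mathrm{Var}\,\mathcal G_t(g)\le M\|P_tg\|^2+M\|g-P_tg\|^2=M\|g\|^2 .$$

For $g\in\mathcal T_t$ we have $\langle F_t,g\rangle=\mathcal G_{t-1}(g)-\xi_t(g)$, which has variance at most $2M\|g\|^2$. Summing over an orthonormal basis of $\mathcal T_t$ gives $\mathbb E\|F_t\|^2\le2Md$.

(b) On a periodic stream, $\|F_t^{(n)}\|$ and $|e_t|$ are uniformly comparable. Projections do not increase norms. So, while the errors and the $Z_t$ are small, (13) gives

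$$\|F_t^{(n)}\|\le\|F_{t-1}^{(n)}\|+C\|F_{t-1}^{(n)}\|^2+CZ_t .$$

Put $\Sigma=C\sum_{t\le T}Z_t$. Then $\Sigma=O_P(T/\sqrt n)$, so $T\Sigma\xrightarrow{P}0$. When $T\Sigma$ is small enough, induction gives

$$\|F_t^{(n)}\|\le\Sigma+4CT\Sigma^2\le2\Sigma\qquad\text{for all }t\le T .$$

This proves (b). ∎
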